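# A Spanning-Tree Metric for Rooted k-Node-Connectivity, for Every Fixed k

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $n$-node undirected graph with edge costs and a root $r$. For a node set $U$, let $\mathrm{opt}(U)$ be the minimum cost of a subgraph in which every node of $U$ has $k$ internally node-disjoint paths to $r$. For $k=1$, this cost is within a factor 2 of a minimum spanning tree in the shortest-path metric. We prove an analogue for every fixed $k$.

- We compute, in expected polynomial time, one pseudometric in which the minimum spanning tree of $U\cup\{r\}$ approximates $\mathrm{opt}(U)$ within $O(\log^{2k+1}n\,(\log\log n)^k)$, for all feasible $U$ at once. The same holds for any subset-closed family of failures, each consisting of fewer than $k$ edges and non-root nodes.
- This gives polylogarithmic approximations, for fixed $k$ and edge costs, for the $k$-node-connected versions of Group Steiner Tree (with all $k$ paths ending at one node of the group), the quota problem, and Connected Facility Location. The graph is arbitrary.
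- The distortion must depend on $k$. It can be $\Omega(\sqrt k)$ for node-connectivity, and $2^{\Omega(k)}$ for general failure families.

## 1 Introduction

Many network design problems ask us to choose a set of nodes and connect it cheaply to a root. In Group Steiner Tree (GST), the set must meet each of $h$ given groups. In the quota problem, it must contain a given number of terminals. Algorithms for these problems work in the shortest-path metric, often through a tree embedding [2, 11, 13].

Such algorithms do not readily extend to survivable networks. Chalermsook, Grandoni and Laekhanukit [5] observed that a distance-based embedding can hide the cuts of the graph. They used cut-based trees instead, and obtained a bicriteria approximation for Survivable Set Connectivity. In that problem the paths are edge-disjoint and may end at different nodes of a group. They left node-connectivity open.

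Chalermsook, Das, Even, Laekhanukit and Vaz [4] studied *Restricted Group SNDP*, where a single node of each group must have $k$ disjoint paths to the root. They gave a polylogarithmic approximation for constant $k$ and constant treewidth. They asked for which values of $k$, or which graph classes, such a ratio is possible. We show that, with edge costs, constant $k$ suffices.

Let $G=(V,E)$ be a simple connected graph with $n$ nodes, $m$ edges, edge costs $c\ge0$ and a root $r$. A *failure family of order $k$* is a nonempty family $\mathcal F$ of subsets of $(V\setminus\{r\})\cup E$ that is closed under taking subsets and whose members have fewer than $k$ elements.

A subgraph $H$ *protects* a node $v$ if $H-F$ contains a $v$–$r$ path for every $F\in\mathcal F$ with $v\notin F$. When $\mathcal F$ contains all sets of fewer than $k$ elements, Menger's theorem says that this means $k$ internally node-disjoint $v$–$r$ paths. Other choices of $\mathcal F$ give edge-connectivity, or failures of prescribed groups of nodes and edges.

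Let $V^*$ be the set of nodes that $G$ protects. For $U\subseteq V^*$, let $\mathrm{opt}(U)$ be the minimum cost of a subgraph protecting every node of $U$. For a pseudometric $\rho$ on $V^*$, let $\mathrm{mst}_\rho(U)$ be the length of a minimum spanning tree on $U\cup\{r\}$. We say that $\rho$ has *distortion* $\alpha$ if

$$\mathrm{opt}(U)\le \mathrm{mst}_\rho(U)\le\alpha\cdot\mathrm{opt}(U)\qquad\text{for all }U\subseteq V^*.$$

The obvious candidate for $\rho(u,v)$, the cost of $k$ disjoint $u$–$v$ paths, fails. On a unit-cost cycle with $k=2$, it puts every pair at distance $n$, although $\mathrm{opt}(V)=n$.

### 1.1 Our Contributions and Techniques

#### 1.1.1 Lower Bounds

No polylogarithmic distortion is possible for unbounded $k$ (see Section 5).

**Theorem 1.1.** *For every odd $k\ge3$, there is an instance of rooted $k$-node-connectivity with $O(k^2)$ nodes on which every pseudometric has distortion $\Omega(\sqrt k)$. For every $k\ge3$, there is an instance with a failure family of order $k$ on which every pseudometric has distortion $\Omega(2^{k/2})$.*

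#### 1.1.2 The Metric

From now on $k\ge2$ is fixed, except in Section 5. Hidden constants and the exponents of running times depend on $k$. The constant in the next theorem is triply exponential in $k$.

**Theorem 1.2.** *Fix $k$. Given an undirected graph with edge costs, a root and a failure family of order $k$, a Las Vegas polynomial-time algorithm computes a pseudometric $\rho$ on $V^*$ with distortion*

$$\alpha=O\big(\log^{2k+1}n\,(\log\log n)^k\big).$$

*Given any $U\subseteq V^*$, one can then find in polynomial time a subgraph of cost at most $\mathrm{mst}_\rho(U)$ that protects $U$.*

Applying [11] to $\rho$ gives a tree embedding for survivable networks.

**Corollary 1.1.** *In the same setting, one can sample a weighted tree containing $V^*$ with the following property. For every $U\subseteq V^*$, the subtree spanning $U\cup\{r\}$ always has length at least $\mathrm{opt}(U)$, and its expected length is $O(\alpha\log n)\cdot\mathrm{opt}(U)$.*

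This tree need not preserve either the distances or the cuts of $G$. It therefore avoids the obstacle discussed in [5], which concerns preserving both.

We now outline the proof. We give each node $v$ a subgraph $H_v$ that protects it, and measure the distance from $u$ to $v$ by the cost of the symmetric difference of $H_u$ and $H_v$. A multiplicative-weights argument reduces the choice of these subgraphs to a problem with one vector of edge weights (Section 2).

If only edges could fail, a failure would split a spanning tree into at most $k$ parts. A failed node of high degree can split it into almost $n$ parts. Reconnecting them separately for each failure set is too expensive. Moreover, the repairs for two failed nodes may rely on each other.

Our main step (Section 3) makes these repairs algebraically, by adding cycles modulo 2, in $k-1$ rounds. Each edge takes part in $O(\log n)$ repairs per round. The result is a single linear order of $V$ that every failure splits into a constant number of intervals, each of which can be treated as connected. We then join the intervals by sampled edges. A covering lemma on the line bounds the price of doing so (Section 4).

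#### 1.1.3 Approximation Algorithms

Theorem 1.2 lets us use algorithms for connectivity one as black boxes. Call two nodes *$k$-connected* if they are joined by $k$ internally node-disjoint paths.

**Theorem 1.3.** *Fix $k$. On undirected graphs with edge costs, the following problems have Las Vegas polynomial-time approximations with the stated ratios.*

1. *Restricted Group SNDP, with ratio $O(\alpha\log^2h)$. For each of $h$ groups, some node of group $i$ must be $k_i$-connected to $r$, where $k_i\le k$.*
2. *The quota problem, with ratio $O(\alpha)$. At least $q$ of the given terminals must be $k$-connected to $r$. The same ratio holds if there is no root and the $q$ terminals must be pairwise $k$-connected.*
3. *Connected Facility Location, with ratio $O(\alpha\log^2h)$. There are $h$ clients and arbitrary nonnegative opening and assignment costs, and every open facility must be $k$-connected to $r$.*

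### 1.2 Related Work

The closest earlier technique is due to Gupta, Krishnaswamy and Ravi. They used low-stretch spanning trees and fundamental cycles for online edge-connectivity [14], and for two-edge-connected group, quota and facility location problems [15]. Our construction starts from the same objects.

Other results for connectivity two include those of Khandekar, Kortsarz and Nutov [16] on groups, Lau et al. [18] and Chekuri and Korula [7] on quotas, and Nutov [19] on dominating sets and quotas. We know of no published polylogarithmic ratio on general graphs for the problems of Theorem 1.3 when $k\ge3$.

Chen, Laekhanukit, Liao and Zhang [8] removed the connectivity loss from [5], with a ratio polynomial in $k$, $\log n$ and $\log h$. Their paths are edge-disjoint and need not share an endpoint. For prescribed terminal pairs, Chuzhoy and Khanna [9] gave an $O(k^3\log n)$-approximation for node-connectivity.

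We borrow several tools. The packing argument follows Charikar et al. [6] and Räcke [20]. The balancing step is the heavy-child rule of Sleator and Tarjan [21]. Describing the effect of node failures by a few intervals is also central to the connectivity oracles of Duan and Pettie [10], where there are no costs.

### 1.3 Preliminaries

Logarithms are binary. We write $\oplus$ for the symmetric difference of edge sets. An edge set is *even* if every node has even degree in it. An *interval* is a set of consecutive nodes in a linear order. For edge weights $x$, put $c(x)=\sum_e c_ex_e$.

#### 1.3.1 Cuts and Plans

An edge *survives* $F$ if it belongs to $G-F$. Let $E_F$ be the set of edges that do not survive. A *cut* is a pair $(Y,F)$ with $F\in\mathcal F$ and $Y\subseteq V\setminus(F\cup\{r\})$. Its *boundary* $\partial(Y,F)$ consists of the surviving edges with exactly one end in $Y$.

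An *offer* is a pair $(A,\mathcal C)$, where $A\subseteq E$ and $\mathcal C$ is a set of cuts. Node $v$ *buys* $A$ if $v\in Y$ for some $(Y,F)\in\mathcal C$. A *plan* is a list of offers, and $H_v$ is the union of the sets that $v$ buys. Note that $H_r=\emptyset$. A plan is *valid* if $H_v$ protects $v$ for every $v\in V^*$.

The *load* of a plan on an edge $e$ is

$$\ell(e)=\sum_{(A,\mathcal C)}c(A)\cdot\big|\{(Y,F)\in\mathcal C: e\in\partial(Y,F)\}\big|.$$

The *price* of the plan under weights $x$ is

$$\sum_e x_e\ell(e)=\sum_{(A,\mathcal C)}c(A)\sum_{(Y,F)\in\mathcal C}x(\partial(Y,F)).$$

#### 1.3.2 Low-Stretch Forests

For a spanning forest $T$, let $T[e]$ be the path in $T$ between the ends of $e$. We use the following theorem of Abraham and Neiman. The weighted form follows from the unweighted one by duplicating edges.

**Lemma 1.1 ([1]).** *Consider a multigraph with at most $n$ non-isolated nodes and $n^2$ edges, with positive lengths $d$ and weights $x$. One can compute in polynomial time a forest $T$, consisting of a spanning tree of each component, such that*

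$$\sum_e x_e\,d(T[e])\le\sigma\sum_e x_ed_e,\qquad \sigma=O(\log n\log\log n).$$

## 2 A Metric for Rooted Survivability

The following lemma is proved in Sections 3 and 4.

**Lemma 2.1.** *Given positive costs $c$ and positive weights $x$, a Las Vegas polynomial-time algorithm finds a valid plan of price at most $\beta\,c(x)$, where $\beta=O(\sigma^k\log^{k+1}n)$.*

### 2.1 Algorithm

Assume for now that all costs are positive. Algorithm 1 repeatedly applies Lemma 2.1, raising the weights of heavily loaded edges.

> **Algorithm 1.** Computing $\rho$.
>
> 1. Set $z_e\leftarrow0$ for every edge $e$.
> 2. For $i=1,2,\dots$, until $\sum_i t_i\ge\log(2m)$:
>    - Apply Lemma 2.1 with $x_e=2^{\lfloor z_e\rfloor}/c_e$. Let $H^i_v$ and $\ell_i$ be the subgraphs and loads of the resulting plan.
>    - Set $g_e\leftarrow\ell_i(e)/(\beta c_e)$ and $t_i\leftarrow1/\max\{1,\max_e g_e\}$.
>    - Set $z_e\leftarrow z_e+t_ig_e$ for every $e$.
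> 3. Return $\rho(u,v)=\sum_i t_i\,c(H^i_u\oplus H^i_v)\big/\sum_i t_i$.

### 2.2 Analysis

The function $\rho$ is an average of pseudometrics, so it is a pseudometric.

**Lemma 2.2.** *There are $O(m\log(2m))$ iterations. The average load $\bar\ell(e)=\sum_it_i\ell_i(e)/\sum_it_i$ is at most $4\beta c_e$ for every edge $e$.*

*Proof.* Let $\Phi=\sum_e2^{z_e}$. The price bound gives $\sum_e2^{z_e}g_e\le2\Phi$. Since $2^s\le1+s$ for $s\in[0,1]$, iteration $i$ multiplies $\Phi$ by at most $1+2t_i\le2^{3t_i}$. Hence $z_e\le\log m+3\sum_it_i$ throughout. At termination this is at most $4\sum_it_i$, which proves the load bound.

Each iteration either has $t_i=1$ or raises some $z_e$ by 1. This bounds their number. ∎

Next we need a spanning path on $U\cup\{r\}$ that rarely crosses any cut. An arbitrary traversal of an optimal solution does not suffice, because it may cross a cut many times at a failed node. We choose the order of the children recursively.

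**Lemma 2.3.** *For every graph $J$ and integer $s\ge0$, there is a linear order of $V(J)$ with the following property. Let $Y$ and $S$ be disjoint node sets with $|S|\le s$. Let $b$ be the number of components of $J[Y]$ plus the number of edges of $J-S$ leaving $Y$. Then $Y$ is a union of at most $2(s+1)!\,b$ intervals.*

*Proof.* We use induction on $s$. Root a spanning tree of each component of $J$, and list the nodes in preorder, one tree after another. If $s\ge1$, visit the children of each node $z$ in the order given by the lemma for $J-z$ and $s-1$.

Assume $Y\ne\emptyset$, so $b\ge1$. We count the nodes $u$ that begin a maximal interval of $Y$. Those that are tree roots lie in distinct components of $J[Y]$.

For any other such $u$, consider the part of the depth-first traversal from the predecessor of $u$ to $u$. It climbs zero or more edges to the parent $z$ of $u$, and then steps down to $u$. Together, these parts use each edge at most once in each direction. Consider the first step of this part that enters $Y$.

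- If it starts outside $S$, it uses an edge counted by $b$.
- If it starts in $S$ and goes upward, it is one of at most $s$ such steps.
- Otherwise it is the last step, and $z\in S$. Then $u$ is the first child of $z$, or the previous child is outside $Y$. Each maximal interval of $Y$ in the order for $J-z$ therefore contains at most one such child. The value of $b$ is unchanged for $J-z$ and $S\setminus\{z\}$, so $z$ has at most $2\,s!\,b$ such children.

The total is at most $b+s+2s\cdot s!\,b\le2(s+1)!\,b$. ∎

**Lemma 2.4.** *Suppose $J\subseteq E$ protects $U$. Then $U\cup\{r\}$ can be ordered so that, for every cut $(Y,F)$, the set $Y$ separates at most $4(k+1)!\,|J\cap\partial(Y,F)|$ consecutive pairs.*

*Proof.* Take the order of Lemma 2.3 for the graph $(V,J)$ and $s=k-1$, and restrict it to $U\cup\{r\}$. Put $d=|J\cap\partial(Y,F)|$. Let $Y'$ be the union of the components of $J[Y]$ that meet $U$. It separates the same pairs as $Y$, so we may assume $Y'\ne\emptyset$.

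Each of these components contains a protected node outside $F$, so an edge of $J\cap\partial(Y,F)$ leaves it. Thus there are at most $d$ components, and $d\ge1$. With $S=F\cap V$, at most $d+k-1$ edges of $J-S$ leave $Y'$.

Lemma 2.3 now applies to $Y'$ with $b\le2d+k-1\le(k+1)d$. Each interval separates at most two consecutive pairs. ∎

*Proof (of Theorem 1.2).* Let $R$ be a minimum spanning tree on $U\cup\{r\}$ under $\rho$. For each $i$, the subgraph $\bigcup_{v\in U}H^i_v$ protects $U$. Since $H^i_r=\emptyset$, it is contained in $\bigcup_{uv\in R}(H^i_u\oplus H^i_v)$. By averaging, the cheapest of these subgraphs costs at most $\mathrm{mst}_\rho(U)$.

For the upper bound, let $J$ be optimal for $U$, and take the order of Lemma 2.4. In any plan,

$$c(H_u\oplus H_v)\le\sum_{(A,\mathcal C)}c(A)\cdot\big|\{(Y,F)\in\mathcal C:Y\text{ separates }u,v\}\big|.$$

Sum this over consecutive pairs and average over the plans. By Lemmas 2.4 and 2.2,

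$$\mathrm{mst}_\rho(U)\le4(k+1)!\sum_{e\in J}\bar\ell(e)\le16(k+1)!\,\beta\cdot\mathrm{opt}(U).$$

It remains to allow zero costs. If all costs are zero, take $\rho=0$. Otherwise let $c_{\min}$ be the least positive cost, and run the algorithm after adding $c_{\min}/m$ to every cost. Let $V_0$ be the set of nodes protected by the originally free edges, and move all of $V_0$ to the position of $r$ in the resulting pseudometric.

Under the original costs, $\mathrm{opt}(U)=\mathrm{opt}(U\setminus V_0)$. If $U\setminus V_0\neq\emptyset$, this value is at least $c_{\min}$, so the perturbation at most doubles it. We include the free edges in every returned subgraph. ∎

#### 2.2.1 Applications

*Proof (of Corollary 1.1).* Identify points at distance zero. By [11], we can sample a tree that dominates $\rho$ and stretches each distance by $O(\log n)$ in expectation. Its subtree spanning $U\cup\{r\}$ has length at least $\mathrm{mst}_\rho(U)/2$, and expected length $O(\log n)\,\mathrm{mst}_\rho(U)$. Double all lengths. ∎

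*Proof (of Theorem 1.3).* We use the polynomial-time $O(\log^2h)$-approximation for GST of Belgi and Nutov [3, Corollary 2]. The classical ratio $O(\log^2n\log h)$ [11, 13] would also give polylogarithmic bounds.

(1) Treat the groups of each requirement $j\le k$ separately. Intersect them with the corresponding set $V^*$ and solve GST in the corresponding pseudometric. The optimum there is at most $\alpha$ times the original optimum. Theorem 1.2 converts the returned tree into a feasible subgraph of no greater cost. Requirement 1 is ordinary GST. Return the union of the $k$ solutions.

(2) For the rooted problem, restrict $\rho$ to $r$ and the terminals in $V^*$. Apply a constant-factor approximation for the cheapest rooted tree on a prescribed number of nodes [12].

Now consider the unrooted problem with $q>k$. Guess $k$ terminals $t_1,\dots,t_k$ of an optimal choice. Buy $k$ internally disjoint paths of minimum total cost between each pair of them, paying at most $k^2$ times the optimum. Add a new root, joined to each $t_i$ at zero cost, and solve the rooted problem.

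Any failure of fewer than $k$ elements spares some $t_i$ together with its root edge. Hence the unrooted optimum gives a feasible rooted solution. Conversely, after such a failure, each surviving chosen terminal reaches a surviving $t_i$, and the surviving $t_i$ reach each other. For $q\le k$, guess all $q$ terminals and buy the pairwise paths.

(3) Start with the complete graph on $V^*$ with lengths $\rho$. Attach to each facility $f\in V^*$ a new node $f'$, by an edge whose length is the opening cost. For each client $j$, attach to $f'$ a leaf $(f,j)$, by an edge whose length is the assignment cost. The leaves of client $j$ form a group. Solve GST and convert the tree as in (1). ∎

## 3 A Backbone for Node Failures

Fix positive costs $c$ and weights $x$. In this section we reduce the effect of every failure to a constant number of intervals.

**Lemma 3.1.** *There is a constant $K=K(k)\ge k$ for which one can compute, in polynomial time, a linear order of $V$, a plan $\Pi_0$, edge sets $B_e$ for $e\in E$, and for each $F\in\mathcal F$ a partition $\mathcal P_F$ of $V\setminus F$ into at most $K$ intervals, with these properties.*

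1. *Both the price of $\Pi_0$ and $\sum_ex_e\,c(B_e)$ are $O(\sigma^k\log^{k-1}n)\cdot c(x)$.*
2. *Let $v$ be connected to $r$ in $G-F$. Let $L$ be a set of surviving edges that connects $v$ to $r$ once every interval of $\mathcal P_F$ is contracted. Then the edges that $v$ buys in $\Pi_0$, together with $\bigcup_{e\in L}B_e$, contain a $v$–$r$ path of $G-F$.*

### 3.1 Invariants

For every $F\in\mathcal F$ and $u\in V\setminus F$, we maintain an edge set $P_u^F$. It plays the role of a route from $u$ to $r$, although it may use failed edges. Its *trace* is $P_u^F\cap E_F$. For an edge $e=ab$, define

$$O_e^F=\begin{cases}\{e\}\oplus P_a^F\oplus P_b^F&\text{if }e\text{ survives }F,\\ \emptyset&\text{otherwise.}\end{cases}$$

We also maintain a *hierarchy* $\mathcal H$. This is a rooted tree, independent of $F$, whose leaves are the nodes of $G$. To distinguish it from $G$, we speak of its *vertices* and *links*. Some internal vertices carry a *label*, which is a node set belonging to $\mathcal F$. A labeled vertex is *active* for $F$ if its label is contained in $F$.

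For each $F$, we maintain a map $\tau^F$ from the vertices of $\mathcal H$ to subsets of $E_F$. It equals $\emptyset$ at the root, and it equals the trace of $P_u^F$ at every leaf $u\notin F$. A link is a *jump* if $\tau^F$ differs at its ends. A jump is *counted* if its upper end is not active. Labels thus mark the places where a failure may still produce many different traces.

After round $j$, for $j=0,\dots,k-1$, the following will hold.

- **(I1)** $P_r^F=\emptyset$. Every $O_e^F$ is even and contained in $B_e$. If $v$ is connected to $r$ in $G-F$, then $v$ buys every edge of $P_v^F$ in $\Pi_0$.
- **(I2)** Every label has more than $j$ nodes. Every leaf has at most $\log n$ labeled ancestors. The root of $\mathcal H$ is unlabeled, and the leaf $r$ is its child.
- **(I3)** For every $F$, there are at most $\kappa_j$ active vertices and at most $\kappa_j$ counted jumps. Here $\kappa_0=2k$ and $\kappa_j=9\kappa_{j-1}^2$.

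**Balancing.** The bound on labeled ancestors comes from the following operation, applied once to each labeled vertex $\xi$. Keep at $\xi$ one child with the most leaves. Move the label and all other children to a new child $\xi'$ of $\xi$, and set $\tau^F(\xi')=\tau^F(\xi)$. If $\xi$ has only one child, just erase its label.

Afterwards $\xi$ is unlabeled, and it has at least twice as many leaves as any child of $\xi'$. Hence each leaf has at most $\log n$ labeled ancestors. Balancing does not increase the number of active vertices, and it adds at most one counted jump per active vertex.

### 3.2 Round Zero

Apply Lemma 1.1 to $G$ with lengths $c$, and root the resulting tree $T$ at $r$. Let $P_u^F$ be the $u$–$r$ path in $T$, and let $B_e=\{e\}\cup T[e]$. For each $f\in T$, add to $\Pi_0$ the offer of $\{f\}$ with the single cut $(Y_f,\emptyset)$, where $Y_f$ is the set of nodes below $f$.

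Then (I1) holds, and the price is $\sum_ex_e\,c(T[e])\le\sigma c(x)$. Writing $\Psi=\sum_ex_e\,c(B_e)$, we also have $\Psi\le(1+\sigma)c(x)$.

The hierarchy has an internal vertex $\bar z$ for every node $z$. The children of $\bar z$ are the leaf $z$ and the vertices $\bar w$ for the children $w$ of $z$ in $T$. Label $\bar z$ by $\{z\}$ if $\{z\}\in\mathcal F$. At both $z$ and $\bar z$, let $\tau^F$ be the intersection of $E_F$ with the $z$–$r$ path in $T$.

A link from $\bar z$ to a child $\bar w$ is a counted jump only if $w\in F$ or $zw\in F$. So there are fewer than $k$ counted jumps, and fewer than $k$ active vertices. Balancing gives (I2) and (I3).

### 3.3 Round $j$: Repairing the Routes

At the start of round $j\ge1$, all labels have at least $j$ nodes. We treat all labels of size exactly $j$ simultaneously. In this subsection and the next, $S$ ranges over these labels, and unprimed symbols refer to the start of the round.

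For each $S$, consider $\mathcal H$ with the child links of all vertices labeled $S$ deleted. Its components are the *$S$-units*. The *root unit* contains the root of $\mathcal H$ and the leaf $r$. The top vertex of every other unit is a child of a vertex labeled $S$.

Form a multigraph $G_S$ on the $S$-units. Its edges are the edges of $G-S$ whose ends lie in different units. Apply Lemma 1.1 to $G_S$, with lengths $c(B_e)$ and weights $x_e$, to get a forest $T_S$. Root the tree containing the root unit at that unit. Call the other trees *stranded*, and root them arbitrarily.

For $F\supseteq S$, define a *shift* $D_S^F(N)\subseteq E$ for each $S$-unit $N$, from the roots down.

- The root unit has shift $\emptyset$.
- The root $N$ of a stranded tree has shift $\tau^F(\mathrm{top}(N))$.
- If an edge $f\in T_S$ joins $N$ to its parent $N^+$, then $D_S^F(N)=D_S^F(N^+)\oplus O_f^F$.

For a vertex $y$ of $\mathcal H$, let $D_S^F(y)$ be the shift of its $S$-unit. The new routes and edge sets are

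$$P'^F_u=P_u^F\oplus\bigoplus_{S\subseteq F}D_S^F(u),\qquad B'_e=B_e\cup\bigcup_{S:\,e\in G_S}\ \bigcup_{f\in T_S[e]}B_f.$$

For each $S$ and each $f\in T_S$, add to $\Pi_0$ the offer of $B_f$ with the single cut $(Y_{S,f},S)$. Here $Y_{S,f}$ is the set of nodes outside $S$ that lie in units below $f$.

**Lemma 3.2.** *The round preserves (I1). It raises each of $\Psi$ and the price of $\Pi_0$ by at most $2\sigma\Psi\log n$.*

*Proof.* All shifts of $r$ are empty, so $P'^F_r=\emptyset$.

Suppose $e$ survives $F$ and $S\subseteq F$. The ends of $e$ lie in one $S$-unit, or else $e\in G_S$ and their units lie in one tree of $T_S$. Therefore

$$O'^F_e=O_e^F\oplus\bigoplus_{S\subseteq F:\,e\in G_S}\ \bigoplus_{f\in T_S[e]}O_f^F.$$

This set is even and contained in $B'_e$.

Let $v$ be connected to $r$ in $G-F$, and let $S\subseteq F$. The $S$-unit of $v$ is not in a stranded tree. Hence $D_S^F(v)$ is a sum of sets $O_f^F\subseteq B_f$ with $v\in Y_{S,f}$, and $v$ buys all of them. This proves (I1).

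The boundary of $(Y_{S,f},S)$ consists of the edges $e\in G_S$ with $f\in T_S[e]$. Both increases are thus at most

$$\sum_S\sum_{e\in G_S}x_e\sum_{f\in T_S[e]}c(B_f)\le\sigma\sum_S\sum_{e\in G_S}x_e\,c(B_e).$$

An edge belongs to $G_S$ only if one of its ends has an ancestor labeled $S$. By (I2), this happens for at most $2\log n$ labels. ∎

### 3.4 Round $j$: Updating the Hierarchy

For each $S$, reassemble the $S$-units into a rooted tree $\mathcal H_S$ on the vertex set of $\mathcal H$.

- Suppose $f=ab\in T_S$ joins a unit $N\ni a$ to its parent unit, which contains $b$. Make $\mathrm{top}(N)$ a child of the former leaf $b$.
- If $N$ is the root of a stranded tree, make $\mathrm{top}(N)$ a child of the root of $\mathcal H$.

In $\mathcal H_S$, a vertex with old label $S^*\ne S$ receives the label $S\cup S^*$. A former leaf $b\notin S$ receives $S\cup\{b\}$. Labels outside $\mathcal F$ are erased, and all other vertices are unlabeled. Every label of $\mathcal H_S$ strictly contains $S$.

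Fix $F$ and abbreviate $\tau=\tau^F$ and $\kappa=\kappa_{j-1}$. For $S\subseteq F$, put

$$d_S(y)=D_S^F(y)\cap E_F,\qquad\tau_S(y)=\tau(y)\oplus d_S(y).$$

**Lemma 3.3.** *For $S\subseteq F$, the tree $\mathcal H_S$ has at most $\kappa+k$ active vertices, and $\tau_S$ has at most $3\kappa+k$ counted jumps on it.*

*Proof.* An active vertex of $\mathcal H_S$ was active in $\mathcal H$ or is a former leaf in $F$. This gives the first bound. Conversely, every vertex that was active with a label other than $S$ remains active, because $\mathcal F$ is closed under subsets.

We examine four kinds of links.

*Links inside a unit.* The function $d_S$ is constant on each unit. Thus every counted jump of this kind was a counted jump of $\tau$. There are at most $\kappa$.

*Links to roots of stranded trees.* The value of $\tau_S$ is $\emptyset$ at both ends.

*A link from $b$ to $\mathrm{top}(N)$, where $f=ab$ survives $F$.* Here $O_f^F\cap E_F=\tau(a)\oplus\tau(b)$. The definition of the shifts then gives $\tau_S(a)=\tau_S(b)$. The link is therefore a jump only if $\tau(a)\ne\tau(\mathrm{top}(N))$. In that case $N$ contains a counted jump or an active vertex of $\mathcal H$. There are at most $2\kappa$ such units.

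*A link from $b$ to $\mathrm{top}(N)$, where $f=ab$ does not survive $F$.* If $b\in F$, then $b$ is active in $\mathcal H_S$, and the link is not counted. Otherwise $a\in F$ or $f\in F$. This happens for fewer than $k$ units. ∎

We now build the new hierarchy from $\mathcal H$. For every $S$ and every vertex $\xi$ labeled $S$, do the following.

1. Remove the label and the child links of $\xi$.
2. Attach a fresh copy of $\mathcal H_S$, making its root a child of $\xi$.
3. Make each former child $t$ of $\xi$ a child of the copy of $t$ in this fresh tree.

Then delete all vertices whose subtrees contain no original leaf, and balance.

**Lemma 3.4.** *The new hierarchy satisfies (I2) and (I3).*

*Proof.* No label of size $j$ remains. The root and the leaf $r$ are untouched, so balancing gives (I2).

For (I3), fix $F$. On the old vertices, define

$$\tau'(y)=\tau(y)\oplus\bigoplus_{S\subseteq F}d_S(y).$$

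This is $\emptyset$ at the root and equals the new trace at each leaf outside $F$.

Now consider the copy attached to a vertex $\xi$ with old label $S$. If $S\not\subseteq F$, give the whole copy the value $\tau'(\xi)$. If $S\subseteq F$, give the copy of $y$ the value

$$\tau_S(y)\oplus\bigoplus_{S^*\subseteq F,\ S^*\ne S}d_{S^*}(\xi),$$

where $S^*$ also ranges over labels of size $j$.

We count jumps before balancing. Recall that $d_{S^*}$ can differ across a link of $\mathcal H$ only if its upper end is labeled $S^*$.

- A retained old link is a counted jump exactly when it was one before.
- Suppose $\xi$ had label $S\not\subseteq F$. There is no jump into or inside its copy. The link to a former child $t$ is a jump only if the old link $\xi t$ was a jump, and that jump was counted. This case and the previous one together contribute at most $\kappa$.
- Suppose $\xi$ had label $S\subseteq F$. There are at most $\kappa$ such vertices. The link into the copy contributes at most one jump. Lemma 3.3 allows at most $3\kappa+k$ counted jumps inside the copy. The link to a former child $t$ is not a jump, since $d_{S^*}(t)=d_{S^*}(\xi)$ for all $S^*\ne S$.

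Since $\kappa\ge k$, there are at most $\kappa+\kappa(1+3\kappa+k)\le6\kappa^2$ counted jumps. Copies with $S\not\subseteq F$ contain no active vertex. Hence there are at most $\kappa+\kappa(\kappa+k)\le3\kappa^2$ active vertices. After balancing, both counts are at most $9\kappa^2$. ∎

*Proof (of Lemma 3.1).* Run rounds $0,\dots,k-1$. The family $\mathcal F$ has at most $n^{2k-2}$ members, and each round at most squares the size of the hierarchy, up to a constant factor. The running time is therefore polynomial for fixed $k$. Property 1 follows from Lemma 3.2.

After the last round no label remains, so every jump is counted. Order $V$ by a depth-first traversal of $\mathcal H$. For a given $F$, break the order between consecutive leaves whenever their path in $\mathcal H$ contains a jump, and remove the nodes of $F$.

Each link lies on at most two of these paths. We obtain a partition $\mathcal P_F$ into at most $K=2\kappa_{k-1}+k$ intervals, and the trace is constant on each of them.

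For property 2, we may assume $v\ne r$. Take edges $e_i=a_ib_i\in L$, for $i=1,\dots,s$, such that each of the pairs $(v,a_1),(b_1,a_2),\dots,(b_s,r)$ lies within one interval. If $v$ and $r$ share an interval, take $s=0$. Put

$$W=P_v^F\oplus O^F_{e_1}\oplus\dots\oplus O^F_{e_s}.$$

The traces cancel in pairs, and the trace at $r$ is empty. Hence $W\cap E_F=\emptyset$.

Let $R$ be any $v$–$r$ path in $G-F$. Then $\bigoplus_{e\in R}O_e^F=R\oplus P_v^F$ is even. So the odd-degree nodes of $P_v^F$, and hence of $W$, are exactly $v$ and $r$. It follows that $W$ contains a $v$–$r$ path of $G-F$. By (I1), $W$ lies in the required edge set. ∎

## 4 Joining the Intervals

We now extend $\Pi_0$ to a valid plan, by offering some of the sets $B_e$.

A cut $(Y,F)$ is *aligned* if $Y$ is a union of intervals of $\mathcal P_F$. A *piece* is an interval of some $\mathcal P_F$ that does not contain $r$. For a piece $Z$, let $\varphi(Z)$ be the minimum of $x(\partial(Y,F))$ over all aligned cuts with $Z\subseteq Y$. Fix a minimizer $(Y_Z,F_Z)$. All of these can be computed by enumeration.

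The *scales* are the positive values $\varphi(Z)$, rounded up to integer powers of 16. A *state* is a pair $(Z,\mu)$ of a piece and a scale with $\varphi(Z)\le\mu$. Put $\theta=1/(16K^2)$. We draw an *arc* from $(Z,\mu)$ to $(Z',\mu')$ if

- $Z\cap Z'=\emptyset$ and $\mu\le\mu'$, and
- the edges of $G$ between $Z$ and $Z'$ have total weight at least $\theta\mu$.

The first lemma finds a short way out of every aligned cut.

**Lemma 4.1.** *Let $(X,F)$ be an aligned cut and $v\in X\cap V^*$. There is a path with fewer than $K$ arcs, from a state whose piece contains $v$ to a state $(Z,\lambda)$, such that the edges of $\partial(X,F)$ with an end in $Z$ have total weight at least $\theta\lambda$.*

*Proof.* We grow a set of intervals of $\mathcal P_F$ inside $X$, starting with the one containing $v$. This interval has positive $\varphi$, because $G$ protects $v$ and $x$ is positive. At all times, let $\mu$ be the largest $\varphi$-value of a chosen interval, rounded up to a scale.

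While some unchosen interval in $X$ is joined to a chosen interval by weight at least $\theta\mu$, choose it and update $\mu$. Pair each chosen interval with the value of $\mu$ just after it was chosen. Since $\mu$ never decreases, each resulting state is reachable from the first by fewer than $K$ arcs.

At termination, let $Y$ be the union of the chosen intervals. The cut $(Y,F)$ is aligned, so $x(\partial(Y,F))>\mu/16$. Each chosen interval sends weight less than $\theta\mu$ to each unchosen interval in $X$. If each also had weight less than $\theta\mu$ in $\partial(X,F)$, we would get $x(\partial(Y,F))<K^2\theta\mu=\mu/16$.

Hence some chosen interval has weight at least $\theta\mu$ in $\partial(X,F)$. Its scale $\lambda$ is at most $\mu$. ∎

To cover all starting points of such paths cheaply, we use a weighted form of the usual covering argument for intervals.

**Lemma 4.2.** *Let $w\ge0$ be a weight function on $V$. Let $\mathcal S$ be a set of states with $w(Z)\ge\mu$ for all $(Z,\mu)\in\mathcal S$. One can select states of $\mathcal S$ whose scales sum to at most $3w(V)$, so that for every $(Z,\mu)\in\mathcal S$, the selected pieces of scale at least $\mu$ cover $Z$.*

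*Proof.* Process the scales in decreasing order. At scale $\mu$, select an inclusion-minimal set of states of that scale which, together with earlier selections, covers all pieces of that scale in $\mathcal S$. Among three intervals with a common node, one is contained in the union of the other two. So each node lies in at most two selected pieces of each scale.

Call a selected piece *fresh* if it is disjoint from all selected pieces of larger scale. Each node lies in at most two fresh pieces, so their scales sum to at most $2w(V)$.

Any other selected piece meets a selected piece of larger scale and, by minimality, is not contained in it. It therefore contains the first or last node of that piece, and we charge its scale to that piece. A piece of scale $\mu$ is charged by at most four pieces of each smaller scale, for a total of at most $4\mu/15$.

The sum $\Sigma$ of the selected scales thus satisfies $\Sigma\le2w(V)+4\Sigma/15$. Hence $\Sigma\le3w(V)$. ∎

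**Lemma 4.3.** *Let $\Gamma=2(145K^3)^K$. For every node $a$ and scale $\lambda$, one can compute in polynomial time a set $\mathcal C(a,\lambda)$ of cuts such that:*

1. *The boundary weights of these cuts sum to at most $\Gamma\lambda$.*
2. *If $(Z,\mu)$ has a path with fewer than $K$ arcs to a state $(Z',\lambda)$ with $a\in Z'$, then $Z$ is covered by the node sets of these cuts.*

*Proof.* Let $\mathcal S_i$ be the set of states that reach, by at most $i$ arcs, some state $(Z',\lambda)$ with $a\in Z'$. We construct increasing sets $\mathcal A_i$ of states, whose scales sum to $\Sigma_i\le2\lambda(145K^3)^i$, such that every $(Z,\mu)\in\mathcal S_i$ satisfies

$$Z\subseteq R_i(\mu):=\bigcup\{Y_{Z'}:(Z',\mu')\in\mathcal A_i,\ \mu'\ge\mu\}.$$

The cuts $(Y_{Z'},F_{Z'})$ for the states in $\mathcal A_K$ then prove the lemma, since $\varphi(Z')\le\mu'$.

For $\mathcal A_0$, take a state of $\mathcal S_0$ extending farthest left and one extending farthest right. If $\mathcal S_0$ is empty, take none.

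Given $\mathcal A_i$, define node weights $w$ as follows. For each $(Z',\mu')\in\mathcal A_i$, write $(Y,F)=(Y_{Z'},F_{Z'})$. For every $e\in\partial(Y,F)$, add $x_e$ to the end of $e$ outside $Y$. Also add $\mu'$ to each of the following:

- every node of $F$;
- the outer end of every edge of $F$ that leaves $Y$;
- the first and last nodes of the at most $K$ intervals forming $Y$.

Then $w(V)\le(k+2K)\Sigma_i\le3K\Sigma_i$.

Let $(Z,\mu)\in\mathcal S_{i+1}$ with $Z\not\subseteq R_i(\mu)$. We claim that $w(Z)\ge\theta\mu$. This state has an arc to some $(Z^+,\mu^+)\in\mathcal S_i$, and $Z^+\subseteq R_i(\mu^+)\subseteq R_i(\mu)$.

Suppose first that $Z$ meets $R_i(\mu)$. Then $Z$ meets one of the intervals forming a set $Y_{Z'}$ with $\mu'\ge\mu$, and is not contained in it. So $Z$ contains an end node of that interval, and $w(Z)\ge\mu$.

Suppose instead that $Z$ is disjoint from $R_i(\mu)$. Every edge between $Z^+$ and $Z$ leaves some $Y_{Z'}$ with $\mu'\ge\mu$. If one of these edges does not survive the corresponding $F_{Z'}$, its end in $Z$ received at least $\mu$. Otherwise each such edge $e$ contributed $x_e$ to $w(Z)$. In both cases $w(Z)\ge\theta\mu$, proving the claim.

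Apply Lemma 4.2 to these uncovered states with the weights $w/\theta$, and add the selected states to $\mathcal A_i$. Since $Z\subseteq Y_Z$ for every piece, the covering condition now holds for $\mathcal S_{i+1}$. Finally,

$$\Sigma_{i+1}\le\Sigma_i+9K\Sigma_i/\theta\le145K^3\,\Sigma_i.\qquad∎$$

*Proof (of Lemma 2.1).* Put $M=(2/\theta)\lceil\ln(4\cdot2^Kn^{2k})\rceil=O(\log n)$. Consider all triples $(e,a,\lambda)$ in which $a$ is an end of $e$ and $\lambda\le2mx_e/\theta$ is a scale. Sample each triple independently with probability $\min\{1,Mx_e/\lambda\}$. For every sampled triple, add the offer $(B_e,\mathcal C(a,\lambda))$ to $\Pi_0$.

*Validity.* Let $L_v$ be the set of edges $e$ for which $v$ buys $B_e$ through one of the new offers. Fix an aligned cut $(X,F)$ and a node $v\in X\cap V^*$, and take $(Z,\lambda)$ from Lemma 4.1.

Among the edges of $\partial(X,F)$ with an end in $Z$, those with $x_e\ge\theta\lambda/(2m)$ have total weight at least $\theta\lambda/2$. Let $e$ be one of them and $a$ its end in $Z$. If $(e,a,\lambda)$ is sampled, then $e\in L_v$ by Lemma 4.3. Therefore

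$$\Pr[L_v\cap\partial(X,F)=\emptyset]\le\exp(-M\theta/2).$$

There are at most $2^Kn^{2k}$ choices of $(X,F,v)$. With probability at least $3/4$, none of these bad events occurs.

Assume this, and take $v\in V^*$ and $F\in\mathcal F$ with $v\notin F$. Let $X$ be the union of the intervals of $\mathcal P_F$ reachable from that of $v$ by surviving edges of $L_v$. If $r\notin X$, then $(X,F)$ is an aligned cut whose boundary misses $L_v$, a contradiction. So $r\in X$, and Lemma 3.1 gives a $v$–$r$ path in $H_v-F$. The plan is valid.

*Price.* The expected price of the new offers is at most

$$2\Gamma\sum_ec(B_e)\sum_{\lambda\le2mx_e/\theta}\min\{\lambda,Mx_e\}.$$

The scales up to $Mx_e$ sum to at most $2Mx_e$. Only $O(\log n)$ larger scales appear in the inner sum. The expectation is therefore

$$O(\log^2n)\sum_ex_e\,c(B_e)=O(\sigma^k\log^{k+1}n)\,c(x).$$

By Markov's inequality, with probability at least $1/4$ the plan is valid and the new offers have price at most twice this bound. Both conditions can be checked in polynomial time, so we repeat until they hold. Adding the price of $\Pi_0$ proves the lemma. ∎

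## 5 Lower Bounds on the Distortion

We build instances with $q^2$ terminals arranged in a $q\times q$ array. There is a node for each row and a node for each column, joined to $r$ by an edge of cost 1. All other edges are free. In both constructions, every set $U$ of terminals satisfies

$$\mathrm{opt}(U)=\#\{\text{rows meeting }U\}+\#\{\text{columns meeting }U\}.\tag{5.1}$$

**Lemma 5.1.** *If (5.1) holds, every pseudometric has distortion at least $\sqrt q/3$.*

*Proof.* Suppose $\rho$ has distortion $\alpha$. The terminals and $r$ have a spanning tree of length at most $2\alpha q$. Hence the terminals have a spanning path of length at most $4\alpha q$. Split this path into $q$ subpaths of $q$ terminals each. One of them, with terminal set $U$, has length at most $4\alpha$.

Every terminal is within distance $2\alpha$ of $r$, so $\mathrm{opt}(U)\le6\alpha$. But $q$ terminals meet at least $2\sqrt q$ rows and columns in total. ∎

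*Proof (of Theorem 1.1).* For node-connectivity we use padding, in the spirit of [5, 17]. Let $k=2q+1$. Join each terminal by free edges to $r$, to its row and column nodes, and to the other $2q-2$ terminals in its row and column.

If its two paid edges are present, a terminal $v$ has $k$ internally disjoint paths to $r$, each of length at most two. Conversely, delete its $2q-2$ neighboring terminals, the edge $vr$, and its column node. These are $k-1$ elements, and every remaining $v$–$r$ path uses the paid edge of its row. The argument for the column is symmetric. This proves (5.1).

For the second claim, let $q=2^{k-2}$. Make each row or column node $p$ the root of a complete binary tree of free edges, whose leaves are the terminals in that row or column. The trees share no internal nodes.

For a leaf $v$ of the tree of $p$, let $F_{v,p}$ consist of the $k-2$ edges of this tree that branch off the $p$–$v$ path, together with the edge at $v$ in its other tree. Let $\mathcal F$ consist of these sets and their subsets. It has order $k$.

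After $F_{v,p}$ fails, $v$ needs the edge $pr$, and that edge suffices. Any other terminal belongs to at least one tree that this failure does not touch. So a terminal is protected by the free edges and its two paid edges, and it needs both paid edges. Again (5.1) holds, and Lemma 5.1 gives both bounds. ∎

## 6 Discussions and Open Problems

For fixed $k$ and edge costs, choosing which nodes to protect reduces to choosing which points to connect in a metric, at a polylogarithmic loss. The restriction to edge costs matters: with node costs, Restricted Group SNDP is Label-Cover-hard already for $k=2$ [4].

The exponent of $\log n$ in Theorem 1.2 grows with $k$ only because each round of Section 3 loses a factor $O(\sigma\log n)$. Is distortion $f(k)\log^{O(1)}n$ possible? Theorem 1.1 forces $f$ to be at least exponential for general failure families. For node-connectivity, it leaves room for a distortion polynomial in $k$ and $\log n$.

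Our metric also depends on a common root. We leave open the restricted version of Survivable Set Connectivity, in which some node of $S_i$ must be $k$-connected to some node of $T_i$ for each given pair of sets $(S_i,T_i)$.
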